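# A Short Proof of Wild Bootstrap Validity for Matching Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsu and Rai (2015) proposed a wild bootstrap for bias corrected matching estimators with a fixed number of matches. Their main theorem states its consistency for the average treatment effect and for the effect on the treated. This article gives one short proof for both effects. It uses their sampling, identification, density and moment conditions, and a uniformly consistent regression estimator whose error has a suitably small Lipschitz constant. With two or more covariates, these conditions follow from theirs. With one covariate, their theorem is false as printed, and ours is a corrected version. The proof quotes no result on matching. It rests on a counting bound for the third moment of the match counts, together with the Berry–Esseen and Efron–Stein inequalities. For the effect on the treated, the two group sizes may diverge at any relative rate.

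## 1. Introduction

Matching estimators impute each missing potential outcome from a few nearest neighbors in the opposite treatment group. For a fixed number of matches, Abadie and Imbens (2006, 2008, 2011) derived a central limit theorem, showed that the naive bootstrap can fail, and developed a bias correction. Otsu and Rai (2015, hereafter OR) proposed a wild bootstrap that holds the matches fixed, and their Theorem 1 asserts its consistency. The journal version (Otsu and Rai, 2017) is formulated for a weighted bootstrap; our subject is the 2015 theorem. In later work, Lin and Han (2024) justified the naive bootstrap when the number of matches diverges. Shi, Bhattacharjee, Balasubramanian and Polonik (2024) obtained rates for a multiplier bootstrap by the Malliavin–Stein method, assuming Lipschitz densities and more than four moments.

The proof in OR imports three results from Abadie and Imbens (2006): the central limit theorem, moment bounds for the match counts, and the order of the matching discrepancies. It also imports a Taylor expansion argument from Abadie and Imbens (2011). One further ingredient is needed. The imported limit theorem has a random normalization, whereas the bootstrap is compared with a nonrandom distribution function, so the normalization must be shown to concentrate. OR do not address this step. For the average treatment effect it was sketched by Abadie and Imbens (2002) and established by Chen and Han (2026), whose theorem assumes continuous densities and also identifies the limiting variance. The shortest complete argument that we know in the literature combines these papers.

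This article replaces that chain by a single self-contained argument with three features. First, the only geometric input is a bound on the sum of the cubed match counts, obtained from the matching distances by the triangle inequality. Catchment areas are not needed. Second, the same bound gives concentration, because the variance of the conditional *standard deviation* is controlled by the largest match count. Third, the normal approximation to the bootstrap involves only the $\ell^2$ and $\ell^3$ norms of the residual vector. Estimation error in the residuals is therefore removed by one more triangle inequality, and there are no bootstrap remainder terms. Both treatment effects are handled at once.

Several ingredients are borrowed. The linear representation of the estimator and the conditioning on treatments and covariates are due to Abadie and Imbens (2006). Bounds of the type in Lemma 1 appear there and in Viel, Truquet and Yamane (2025). Splitting a sample into blocks to bound a neighbor distance is a textbook device (Györfi, Kohler, Krzyżak and Walk, 2002, Chapter 6). Comparison with the farthest of several points is familiar from moment calculations for Voronoi cells (cf. Devroye, Györfi, Lugosi and Walk, 2017). The Efron–Stein inequality, combined with a passage to the next nearest neighbor, is also standard (see, e.g., Sharpnack, 2019). To our recollection, Abadie and Imbens (2002) already suggested that inequality for the present variance. Our contribution is the reduction of the whole theorem to one elementary third moment bound.

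Section 2 fixes the notation and assumptions. Section 3 states the theorem and compares it with the statement in OR. Section 4 offers closing remarks, and Appendix A gives the proofs.

## 2. Setup

The data are $\mathbf Z=\{Y_i,W_i,X_i\}_{i=1}^N$. Here $W_i\in\{0,1\}$ is the treatment, $X_i\in\mathbb R^k$ is the covariate vector, and $Y_i=Y_i(W_i)$ is the realized potential outcome. There are $N_1$ treated units and $N_0$ controls. Write $\mathbf W=(W_i)_{i\le N}$, $\mathbf X=(X_i)_{i\le N}$, and let $\mu(w,x)$ and $\sigma^2(w,x)$ be the mean and variance of $Y$ given $W=w$, $X=x$. The parameters are

$$\tau=E[Y(1)-Y(0)],\qquad \tau^t=E[Y(1)-Y(0)\mid W=1].$$

**Assumption M.** (For $\tau$)

(i) The observations are independent copies of $(Y,W,X)$.

(ii) The support $\mathbb X$ of $X$ is compact and convex, and on it $X$ has a density lying between two positive constants.

(iii) Given $X$, the treatment $W$ is independent of $(Y(0),Y(1))$. For some $c>0$, $c<\Pr\{W=1\mid X\}<1-c$ almost surely.

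(iv) On $\{0,1\}\times\mathbb X$, we have $\inf\sigma^2(w,x)>0$ and $\sup E[Y^4\mid W=w,X=x]<\infty$.

**Assumption Mt.** (For $\tau^t$)

(i) The treatment indicators are held fixed, and the pairs $(Y_i,X_i)$ are independent, each with the law of $(Y,X)$ given $W=W_i$. Both $N_0$ and $N_1$ tend to infinity.

(ii) Assumption M (ii) holds.

(iii) Given $X$, the treatment $W$ is independent of $Y(0)$. Also $\Pr\{W=1\}>0$, and for some $c>0$, $\Pr\{W=1\mid X\}<1-c$ almost surely.

(iv) Assumption M (iv) holds.

These are the assumptions of OR with two relaxations. We do not require $\mu$ or $\sigma^2$ to be Lipschitz. We also drop the condition $N_1^r/N_0\to\theta\in(0,\infty)$, which implies $N_0,N_1\to\infty$ for any positive exponent $r$. As in the proof of OR, the group sizes are nonrandom under Assumption Mt.

To treat both parameters together, define a target set $\mathcal T$ of size $n$ and a number $m$ of potential matches:

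| Case | $\mathcal T$ | $n$ | $m$ |
|---|---|---|---|
| (i) Assumption M | $\{1,\dots,N\}$ | $N$ | $N$ |
| (ii) Assumption Mt | $\{i:W_i=1\}$ | $N_1$ | $N_0$ |

In case (ii) we suppress the superscript $t$, except in the statement of Theorem 1.

Let $\mathcal J_M(i)$ consist of the $M$ units of the opposite group that are closest to $X_i$ in Euclidean distance, or of that whole group if it has fewer than $M$ members. Ties have probability zero and are ignored. The number $M$ is fixed. Given an estimator $\hat\mu$ of $\mu$, the bias corrected matching estimator is $\tilde\tau=\hat\tau-\hat B_N$, where

$$\hat\tau=\frac1n\sum_{i\in\mathcal T}(2W_i-1)\Big\{Y_i-\frac1M\sum_{j\in\mathcal J_M(i)}Y_j\Big\},$$

$$\hat B_N=\frac1n\sum_{i\in\mathcal T}\frac{2W_i-1}{M}\sum_{j\in\mathcal J_M(i)}\{\hat\mu(1-W_i,X_i)-\hat\mu(1-W_i,X_j)\}.$$

Let $B_N$ be the last expression with $\mu$ in place of $\hat\mu$. The match count and the weight of unit $j$ are

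$$K_M(j)=\#\{i\in\mathcal T:j\in\mathcal J_M(i)\},\qquad a_j=I_j+\frac{K_M(j)}M,$$

where $I_j$ is the indicator of $j\in\mathcal T$.

## 3. Wild Bootstrap

Define the residuals $\hat e_i=Y_i-\hat\mu(W_i,X_i)$ and $\hat\xi_i=\hat\mu(1,X_i)-\hat\mu(0,X_i)-\tilde\tau$. The bootstrap statistic of OR is

$$\tilde\tau^*=\tilde\tau+\frac1n\sum_{i=1}^N\hat\eta_i\epsilon_i^*,\qquad \hat\eta_i=(2W_i-1)a_i\hat e_i+I_i\hat\xi_i. \tag{1}$$

Given $\mathbf Z$, the multipliers $\epsilon_i^*$ are i.i.d., and they satisfy

$$E[\epsilon_i^*\mid\mathbf Z]=0,\qquad E[\epsilon_i^{*2}\mid\mathbf Z]=1,\qquad E[|\epsilon_i^*|^3\mid\mathbf Z]=O_p(1). \tag{2}$$

The last condition is weaker than the bounded fourth moment that OR use.

In case (i), formula (1) is the statistic analyzed in the appendix of OR. Their display (7) misprints the sign of the matched residuals. In case (ii), $\hat\xi_i$ is understood to be centered at $\tilde\tau^t$. There OR give the control residuals the opposite sign to (1). Our proof covers either sign, since inequality (7) below depends only on the $|\hat\eta_i|$.

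Let $\delta_N=\sup_{w,x}|\hat\mu(w,x)-\mu(w,x)|$. Let $\Lambda_N$ be the larger of the Lipschitz constants of $\hat\mu(w,\cdot)-\mu(w,\cdot)$, $w=0,1$, on the interior of $\mathbb X$. The interior contains every $X_i$ almost surely.

**Theorem 1.** *Suppose that (2) holds and*

$$\delta_N=o_p(1),\qquad \Lambda_N=o_p(m^{1/k-1/2}). \tag{3}$$

*(i) Under Assumption M,*

$$\sup_z\big|\Pr\{\sqrt N(\tilde\tau^*-\tilde\tau)\le z\mid\mathbf Z\}-\Pr\{\sqrt N(\tilde\tau-\tau)\le z\}\big|\xrightarrow{p}0.$$

*(ii) Under Assumption Mt,*

$$\sup_z\big|\Pr\{\sqrt{N_1}(\tilde\tau^{t*}-\tilde\tau^t)\le z\mid\mathbf Z\}-\Pr\{\sqrt{N_1}(\tilde\tau^t-\tau^t)\le z\}\big|\xrightarrow{p}0.$$

*In both parts, the condition on $\Lambda_N$ may be replaced by $\sqrt n(\hat B_N-B_N)\xrightarrow{p}0$.*

Instead of (3), OR assume that $\mu$ has bounded derivatives of order $k$ and that

$$|\hat\mu(w,\cdot)-\mu(w,\cdot)|_{k-1}=o_p(N^{1/k-1/2}),\qquad w=0,1, \tag{4}$$

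where $|g|_d$ is the largest supremum norm among the partial derivatives of $g$ of orders $0,\dots,d$. For $k\ge2$, condition (4) implies (3). Indeed, by convexity of $\mathbb X$, the Lipschitz constant of $g$ is at most $\sqrt k\,|g|_1$, and $N^{1/k-1/2}\le m^{1/k-1/2}\le1$. Hence Theorem 1 contains both parts of the theorem of OR for every $k\ge2$.

For $k=1$, condition (4) says only that $\delta_N=o_p(\sqrt N)$. No proof can succeed under this condition alone.

**Proposition 1.** *Let $k=1$, and suppose that (2) and either Assumption M or Assumption Mt hold. Then $\hat\mu=\mu+N^{1/4}$ satisfies (4), but the corresponding supremum in Theorem 1 converges in probability to $1/2$.*

Walsh, Jentsch and Hossain (2021) observed earlier that an inadequate bias correction can invalidate the wild bootstrap. The proof in OR itself uses consistency of $\hat\mu$ and $\sqrt n(\hat B_N-B_N)\xrightarrow{p}0$. Theorem 1 shows that these two properties, with consistency in the supremum norm, suffice for $k=1$ as well.

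## 4. Conclusion

Under the conditions of Theorem 1, validity of the wild bootstrap reduces to a bound on the matching distances and the third moment bound that follows from it. The latter supplies both the Lyapunov condition and the concentration of the variance. The argument never identifies a limiting variance. For this reason it needs no continuity of the covariate densities, and it covers the case $N_1/N_0\to\infty$, where $\sqrt{N_1}(\tilde\tau^t-\tau^t)$ is not even bounded in probability.

## Appendix A. Mathematical Appendix

Throughout, $N$ is large, and $c,C$ are positive constants that depend only on $M$ and the population distribution. For a vector $x$, write $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$, which is nonincreasing in $q$. Let $\Phi$ be the standard normal distribution function. We use two textbook inequalities.

*Berry–Esseen* (Feller, 1971, Section XVI.5). If $U_1,\dots,U_N$ are independent and centered, with $V=\sum_iE[U_i^2]\in(0,\infty)$, then

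$$\sup_z\Big|\Pr\Big\{\sum_iU_i\le z\Big\}-\Phi(z/\sqrt V)\Big|\le6V^{-3/2}\sum_iE|U_i|^3.$$

*Efron–Stein* (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $F,F^{(1)},\dots,F^{(N)}$ be square integrable functions of $N$ independent variables, where $F^{(u)}$ does not depend on the $u$-th variable. Then $\operatorname{Var}(F)\le\sum_uE[(F-F^{(u)})^2]$.

### A.1. Proof of Theorem 1

Define

$$e_i=Y_i-\mu(W_i,X_i),\qquad \xi_i=\mu(1,X_i)-\mu(0,X_i)-\tau,\qquad \eta_i=(2W_i-1)a_ie_i+I_i\xi_i.$$

Given $(\mathbf W,\mathbf X)$, the $e_i$ are independent and centered. By part (iv) of the assumptions, their conditional variances $\sigma_i^2=\sigma^2(W_i,X_i)$ lie in $[c,C]$, and their conditional fourth moments are bounded. The $\xi_i$, $i\in\mathcal T$, are i.i.d., bounded by (iv), and centered by (iii). Denote their variance by $\sigma_\xi^2\ge0$, and put

$$S=\Big(\sum_{i=1}^Na_i^2\sigma_i^2\Big)^{1/2},\qquad s=\{(ES)^2+n\sigma_\xi^2\}^{1/2},\qquad \rho=1+\frac nm.$$

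For $i\in\mathcal T$, let $R_i$ be the distance from $X_i$ to its $(M+1)$-th nearest neighbor in the opposite group. If there is no such neighbor, set $R_i=D$, the diameter of $\mathbb X$. Lemmas 1 and 2 below give everything we need to know about the matching:

$$ER_i\le Cm^{-1/k},\quad cn\rho\le s^2\le Cn\rho,\quad S\ge cs,\quad E\|a\|_3^3=o(s^3),\quad \frac S{ES}\xrightarrow{p}1. \tag{5}$$

We show that the law of $n(\tilde\tau-\tau)$ and the conditional law of $n(\tilde\tau^*-\tilde\tau)$ both approach $N(0,s^2)$ in Kolmogorov distance. This proves the theorem, since that distance is unchanged by a common rescaling.

**The estimator.** With probability tending to one, both groups have at least $M$ members. On this event, substitute $Y_i=\mu(W_i,X_i)+e_i$ in $\hat\tau$ and collect the coefficients of each $e_i$. Since $2W_j-1=-(2W_i-1)$ for $j\in\mathcal J_M(i)$, we obtain

$$n(\tilde\tau-\tau)=U+\Xi+n(B_N-\hat B_N),\qquad U=\sum_{i=1}^N(2W_i-1)a_ie_i,\quad \Xi=\sum_{i\in\mathcal T}\xi_i.$$

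By (3) and (5),

$$n|B_N-\hat B_N|\le\Lambda_N\sum_{i\in\mathcal T}R_i=o_p(n/\sqrt m).$$

Under the alternative condition in the theorem, the left side is $o_p(\sqrt n)$. In either case it is $o_p(s)$, because $s^2\ge c(n+n^2/m)$.

Apply the Berry–Esseen inequality to $U$ given $(\mathbf W,\mathbf X)$. By (5),

$$\sup_z\Big|\Pr\{U+\Xi\le z\mid\mathbf W,\mathbf X\}-\Phi\Big(\frac{z-\Xi}{ES}\Big)\Big|\le\frac{C\|a\|_3^3}{S^3}+\sup_z\Big|\Phi\Big(\frac zS\Big)-\Phi\Big(\frac z{ES}\Big)\Big|\xrightarrow{p}0.$$

The left side is at most one, so its expectation also tends to zero. Thus $U+\Xi$ is within $o(1)$, in Kolmogorov distance, of $(ES)G+\Xi$, where $G$ is standard normal and independent of the data.

Next, $\Xi$ is within $o(1)$ of $N(0,n\sigma_\xi^2)$. This follows from the Berry–Esseen inequality if $\sigma_\xi>0$, and it is trivial if $\sigma_\xi=0$. Adding the independent variable $(ES)G$ cannot increase the distance. Hence $(U+\Xi)/s\xrightarrow{d}N(0,1)$, and the theorems of Slutsky and Pólya give

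$$\sup_z|\Pr\{n(\tilde\tau-\tau)\le z\}-\Phi(z/s)|\to0. \tag{6}$$

In particular $\tilde\tau-\tau=O_p(s/n)=o_p(1)$, since $s^2/n^2\le C(1/n+1/m)$.

**The bootstrap.** Apply the Berry–Esseen inequality given $\mathbf Z$. Whenever $\hat\eta\ne0$,

$$\sup_z\Big|\Pr\{n(\tilde\tau^*-\tilde\tau)\le z\mid\mathbf Z\}-\Phi\Big(\frac z{\|\hat\eta\|_2}\Big)\Big|\le6E[|\epsilon_1^*|^3\mid\mathbf Z]\,\frac{\|\hat\eta\|_3^3}{\|\hat\eta\|_2^3}. \tag{7}$$

By (2), it remains to prove

$$\|\hat\eta\|_2/s\xrightarrow{p}1,\qquad \|\hat\eta\|_3/s\xrightarrow{p}0. \tag{8}$$

Since $I_i\le a_i$, we have $|\hat\eta_i-\eta_i|\le(3\delta_N+|\tilde\tau-\tau|)a_i$. Also $\|a\|_2\le CS=O_p(s)$. Therefore

$$\|\hat\eta-\eta\|_3\le\|\hat\eta-\eta\|_2=o_p(s),$$

and it suffices to prove (8) for $\eta$.

For $q=3,4$, we have $E[|\eta_i|^q\mid\mathbf W,\mathbf X]\le Ca_i^q$. Taking $q=3$ gives $E\|\eta\|_3^3=o(s^3)$, which yields the second claim. For the first, note that given $(\mathbf W,\mathbf X)$ the sum $\|\eta\|_2^2$ has independent terms. Its conditional variance is at most $C\|a\|_4^4\le C\|a\|_3^4=o_p(s^4)$. Its conditional mean is

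$$S^2+\sum_{i\in\mathcal T}\xi_i^2=s^2+o_p(s^2),$$

by (5) and the law of large numbers. The conditional Chebyshev inequality now gives $\|\eta\|_2^2/s^2\xrightarrow{p}1$. ∎

It remains to establish (5). Let $b_j=I_j+K_{M+1}(j)$, so that $a_j\le b_j$.

**Lemma 1.** *Under Assumption M or Mt, $ER_i\le Cm^{-1/k}$ for each $i\in\mathcal T$, and $E\|b\|_3^3\le Cn\rho^2$.*

**Proof.** Let $x\in\mathbb X$ and $0<z\le D$. By convexity, the set $x+(z/D)(\mathbb X-x)$ lies in $\mathbb X$ and within distance $z$ of $x$. Its volume is $(z/D)^k\operatorname{vol}(\mathbb X)$.

Fix $i\in\mathcal T$ and condition on $(W_i,X_i)$. Consider all other units in case (i), and the controls in case (ii). There are at least $m-1$ of them. By the volume bound and parts (ii) and (iii) of the assumptions, each independently has probability at least $cz^k$ of being in the opposite group and within distance $z$ of $X_i$. Form $M+1$ disjoint blocks of $\lfloor(m-1)/(M+1)\rfloor$ of these units. If $R_i>z$, then in some block no unit has this property. Hence

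$$\Pr\{R_i>z\}\le(M+1)\exp(-cmz^k).$$

This holds trivially for $z>D$ as well. Integration gives $ER_i\le Cm^{-1/k}$ and $E[R_i^{2k}]\le Cm^{-2}$.

For the second claim, define

$$L_i=\#\{l:W_l=W_i,\ |X_l-X_i|\le2R_i\},\qquad i\in\mathcal T.$$

Fix $j$, and list the $K_{M+1}(j)$ units $i\in\mathcal T$ with $j\in\mathcal J_{M+1}(i)$ in order of increasing distance from $X_j$. They all belong to the same group. If $l$ comes no later than $i$ in the list, then

$$|X_l-X_i|\le|X_l-X_j|+|X_j-X_i|\le2|X_j-X_i|\le2R_i.$$

So the $q$-th unit $i$ in the list has $L_i\ge q$. Now $K^3\le3\sum_{q=1}^Kq^2$, and each $i$ appears in at most $M+1$ lists. Therefore

$$\sum_{j=1}^NK_{M+1}(j)^3\le3(M+1)\sum_{i\in\mathcal T}L_i^2. \tag{9}$$

Condition on $\mathbf W$, on $X_i$, and on the covariates of the group opposite to $i$. This fixes $R_i$. The other members of the group of $i$, at most $n$ in number, still have independent covariates with a common bounded density. Thus $L_i-1$ is conditionally binomial with mean at most $CnR_i^k$, and

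$$E[L_i^2]\le C\{1+n^2E[R_i^{2k}]\}\le C\rho^2.$$

Insert this in (9) and use $b_j^3\le4\{I_j+K_{M+1}(j)^3\}$. ∎

**Lemma 2.** *Under Assumption M or Mt, (a) $cn\rho\le s^2\le Cn\rho$ and $S\ge cs$; (b) $E\|a\|_3^3\le E\|b\|_3^3=o(s^3)$; and (c) $S/ES\xrightarrow{p}1$.*

**Proof.** (a) We have $\|a\|_2^2\ge n\rho/2$. In case (i), this holds because $a_j\ge1$ and $\rho=2$. In case (ii), the treated units contribute $n$, while the $m$ control weights sum to $n$ and so contribute at least $n^2/m$. In the other direction, $\|a\|_1\le2n$, so the Cauchy–Schwarz inequality and Lemma 1 give

$$E\|a\|_2^2\le(2n\,E\|a\|_3^3)^{1/2}\le Cn\rho.$$

Since $c\|a\|_2\le S\le C\|a\|_2$ and $n\sigma_\xi^2\le Cn\rho$, part (a) follows.

(b) By Lemma 1 and (a),

$$E\|b\|_3^3/s^3\le C(\rho/n)^{1/2}=C(1/n+1/m)^{1/2}\to0.$$

(c) Delete unit $u$ and redo the matching with target set $\mathcal T\setminus\{u\}$. Let $a^{(u)}$ be the resulting weights, with $a_u^{(u)}=0$, and let $S^{(u)}$ be the resulting value of $S$. Then $S^{(u)}$ does not depend on $(W_u,X_u)$. The new matches of each remaining target unit $i$ lie in $\mathcal J_{M+1}(i)$, so $a_j^{(u)}\le b_j$ for all $j$.

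The deletion changes the weights in only two ways. If $u\in\mathcal T$, its own unit weight disappears, as does the weight $1/M$ that it gave to each of its matches. In addition, each of the $K_M(u)$ target units matched to $u$ withdraws weight $1/M$ from $u$ and gives it to its next neighbor, if there is one. Hence

$$\|a-a^{(u)}\|_1\le2I_u+2K_M(u)/M=2a_u.$$

It follows that

$$|S-S^{(u)}|\le\frac{|S^2-(S^{(u)})^2|}S\le\frac CS\sum_jb_j|a_j-a_j^{(u)}|\le\frac{Ca_u}S\max_jb_j.$$

Square this and sum over $u$, using $\sum_ua_u^2\le CS^2$. The pairs $(W_u,X_u)$ are independent in both cases, so the Efron–Stein inequality and (b) yield

$$\operatorname{Var}(S)\le C\,E\big[\max_jb_j^2\big]\le C(E\|b\|_3^3)^{2/3}=o(s^2).$$

Since $ES\ge cs$, part (c) follows from Chebyshev's inequality. ∎

### A.2. Proof of Proposition 1

Condition (4) holds because $N^{1/4}=o(\sqrt N)$. The choice $\hat\mu=\mu$ satisfies (3), so (6) and (8) hold for it. Adding $N^{1/4}$ to $\hat\mu$ changes neither $\tilde\tau$ nor $\hat\xi_i$, and it subtracts $N^{1/4}(2W_i-1)a_i$ from $\hat\eta_i$. By (5), $\|a\|_2\ge cs$ and $\|a\|_3=o_p(s)$. The new residual vector therefore satisfies

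$$\|\hat\eta\|_2\ge cN^{1/4}s-O_p(s),\qquad \|\hat\eta\|_3=o_p(N^{1/4}s).$$

Thus the right side of (7) still tends to zero in probability, while $\|\hat\eta\|_2/s\xrightarrow{p}\infty$. Together with (6), this shows that the supremum in Theorem 1 equals

$$\sup_z\big|\Phi(z/\|\hat\eta\|_2)-\Phi(z/s)\big|+o_p(1)\xrightarrow{p}\frac12.\qquad ∎$$
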